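\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\mcl}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of the SOS Stability Conditions for Coupled Linear PDEs in One Spatial Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Peet's state-space identities and Sum-of-Squares (SOS) stability conditions for coupled linear second-order Partial Differential Equations (PDEs) on an interval. Existing proofs obtain the kernels in these conditions by rearranging iterated integrals, either term by term or through a composition rule for partial integral operators. We read them off by evaluating a bilinear form on the Green's function, which is a ramp plus an affine function. This gives the original explicit formulae, with misprints corrected, and needs no composition rule. We assume bounded coefficients, Lyapunov operators with bounded multipliers and square-integrable kernels, and invertibility of the boundary matrix whose inverse appears in the formulae. When that matrix is singular the identities are false. For this case we prove a modified stability test, valid for all two-point boundary conditions of full rank, including Neumann and periodic conditions.
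\end{abstract}

\section{Introduction}

Diffusion, transport and vibration are described by Partial Differential Equations (PDEs), and one would like to certify the stability of such models by a finite computation.

If the model is first discretized~\cite{marion}, the certificate concerns only the approximation. Semigroup theory~\cite{curtain} supplies exact Lyapunov criteria, and for particular equations these lead to Linear Matrix Inequalities (LMIs)~\cite{fridman}. Sum-of-Squares (SOS) programming allows a search over larger families of Lyapunov functions~\cite{papa,valmorbida,gahlawat}. In~\cite{peet18}, Peet gave a single SOS test for vector-valued systems
\[
\dot x=A_0x+A_1x'+A_2x''
\]
with two-point boundary conditions, where primes denote spatial derivatives. His Theorem~3 recovers $x$ and $x'$ from $x''$, provided that a boundary matrix $B_2$ is invertible. His Theorem~8 states that two SOS constraints on explicit kernels then imply exponential stability. We prove both theorems.

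Most of the work in~\cite{peet18} lies in its Lemmas~4--6, which show that these kernels represent the derivative of the Lyapunov function. They are proved term by term in an appendix. The later Partial Integral Equation framework~\cite{peet21} organizes the calculation by a composition rule for operators with triangular kernels. The proof of that rule~\cite[Lemma~4]{peet21} treats six products, four of them by identities for indicator functions, and the rule must be applied repeatedly to reach the kernels of the test. The most concise accounts known to us~\cite{jagt_nd,peet26} recover $x$ through the classical Green's function~\cite[Ch.~XIV]{gohberg} and continue to rely on this operator algebra.

Our proof does without the algebra. Let $K$ be the Green's function of the second derivative and put $K_\theta=K(\cdot,\theta)$. Then
\[
x=\int_a^b K_\theta\,x''(\theta)\,d\theta,
\]
so the functions $K_\theta$ act as a basis in which $x$ has coordinates $x''(\theta)$. The matrix of a bilinear form consists of its values on the basis. Accordingly, for any bounded operator $\mcl P$, the forms $\ip{x}{\mcl Px''}$, $\ip{x}{\mcl Px'}$ and $\ip{x}{\mcl Px}$ have kernels
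\[
(\mcl P^*K_s)(\theta)^T,\qquad \ip{K_s}{\mcl PK_\theta'},\qquad \ip{K_s}{\mcl PK_\theta}.
\]
Each $K_\theta$ is a ramp plus an affine function, and substituting this sum produces the formulae of~\cite{peet18}.

Finding a kernel by evaluating a functional on ramps is the idea of the Peano kernel theorem~\cite[Ch.~III]{davis}, and kernels made of inner products are classical~\cite{aronszajn}. Our contribution is to use these ideas in place of the appendix of~\cite{peet18} and the composition rule of~\cite{peet21}. The Lyapunov estimate and the construction of $K$ are standard, and the square that certifies positivity comes from~\cite{peet18,peet14}. We include their short proofs, so no result of these papers is assumed.

Sections~\ref{sec:lyap}--\ref{sec:sos} contain the whole proof. Section~\ref{sec:singular} gives a modified test for singular $B_2$, and Section~\ref{sec:examples} works two examples by hand.

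\section{Notation}

We write $L_2^n$ for the square-integrable functions $[a,b]\to\R^n$ and $W^{2,2}$ for those with two weak derivatives in $L_2^n$. For vector- or matrix-valued functions, $\ip{f}{h}=\int_a^bf(\eta)^Th(\eta)\,d\eta$. Operators act on matrix-valued functions column by column. We put $t_+=\max(t,0)$.

A \emph{kernel} is a square-integrable matrix function $U$ on $[a,b]^2$. Its sections are $U_\theta=U(\cdot,\theta)$; subscripts never denote derivatives. Its operator is $\mcl Uv=\int_a^bU_\theta v(\theta)\,d\theta$. A quadratic form in $v$ \emph{has kernel} $H$ if it equals $\iint v(s)^TH(s,\theta)v(\theta)\,d\theta\,ds$.

We identify a kernel $N(s,\theta)$ with the pair $(N_1,N_2)$ of its restrictions to $\theta<s$ and $\theta>s$. In a \emph{triple} $(M,N_1,N_2)$, $N$ is an $n\times n$ kernel and $M$ is a bounded measurable $n\times n$ function. A triple defines a bounded operator on $L_2^n$ by
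\[
(\mcl P_{\{M,N_1,N_2\}}x)(s)=M(s)x(s)+\int_a^bN(s,\theta)x(\theta)\,d\theta.
\]

\section{Preliminaries}

Let $A_0,A_1,A_2$ be bounded measurable $n\times n$ functions and let $B\in\R^{2n\times4n}$ have rank $2n$. Put
\begin{align*}
\Gamma x&=\bmat{x(a)^T&x(b)^T&x'(a)^T&x'(b)^T}^T,\\
D_A&=\{x\in W^{2,2}:B\Gamma x=0\}.
\end{align*}
We study
\begin{equation}\label{eq:pde}
\dot x=\mcl Ax:=A_0x+A_1x'+A_2x'',\qquad x(t)\in D_A.
\end{equation}
A \emph{solution} is a locally absolutely continuous map $[0,\infty)\to L_2^n$ that satisfies~\eqref{eq:pde} for almost every $t$.

We correct the following misprints in~\cite{peet18}. The statement of its Theorem~3 omits the minus sign in $B_3$, and the statement of its Theorem~8 interchanges $\mcl L_1$ and $\mcl L_3$. In both cases we take the version used in the proof given there; Example~1 shows that this is necessary. We also read $B_8$ as $B_a$, and the integration limits $0,L$ as $a,b$.

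\section{Lyapunov Stability}\label{sec:lyap}

\begin{theorem}\label{thm:lyap}
Let $\epsilon>0$ and let $\mcl P\ge\epsilon I$ be bounded and self-adjoint on $L_2^n$. If $\ip{x}{\mcl{PA}x}+\epsilon\norm{x}^2\le0$ on $D_A$, then every solution of~\eqref{eq:pde} satisfies
\begin{equation}\label{eq:decay}
\norm{x(t)}^2\le\frac{\norm{\mcl P}}{\epsilon}\,e^{-2\epsilon t/\norm{\mcl P}}\norm{x(0)}^2.
\end{equation}
\end{theorem}
\begin{proof}
The function $V=\ip{x}{\mcl Px}$ lies between $\epsilon\norm{x}^2$ and $\norm{\mcl P}\norm{x}^2$. For almost every $t$ we have $\dot V=2\ip{x}{\mcl{PA}x}\le-2\epsilon V/\norm{\mcl P}$, so $e^{2\epsilon t/\norm{\mcl P}}V$ is nonincreasing.
\end{proof}

If $\mcl A$ with domain $D_A$ generates a strongly continuous semigroup, as assumed in~\cite{peet18}, then~\eqref{eq:decay} extends by density from initial data in $D_A$ to all initial data in $L_2^n$.

\section{Fundamental Identities}\label{sec:identity}

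Define $e(s)=\bmat{I&(s-a)I}$, $B_2=B\,\Gamma e$, and
\[
m(\theta)=\bmat{(b-\theta)I\\I},\qquad C=\bmat{0&I&0&0\\0&0&0&I}^T.
\]
Let $r_\theta(s)=(s-\theta)_+I$ be the ramp starting at $\theta$. Its derivative $r_\theta'$ is $0$ to the left of $\theta$ and $I$ to the right. For $v\in L_2^n$ put
\[
\mcl Jv=\int_a^br_\theta v(\theta)\,d\theta,\qquad \mu(v)=\int_a^bm(\theta)v(\theta)\,d\theta.
\]
By Taylor's formula, $y=\mcl Jv$ is the unique solution of $y''=v$, $y(a)=y'(a)=0$. Thus $y'(s)=\int_a^sv(\theta)\,d\theta$ and
\begin{equation}\label{eq:trace}
\Gamma\mcl Jv=C\mu(v).
\end{equation}
The next result is~\cite[Thm.~3]{peet18}, with $W^{2,2}$ in place of $W^{3,2}$.

\begin{theorem}\label{thm:identity}
Suppose $B_2$ is invertible. Let $B_3=-B_2^{-1}BC$,
\[
B_a(s,\theta)=e(s)B_3m(\theta),\quad B_b(\theta)=\bmat{0&I}B_3m(\theta),
\]
and $\beta_\theta=B_a(\cdot,\theta)$. Put $K_\theta=r_\theta+\beta_\theta$, so that $K_\theta'=r_\theta'+B_b(\theta)$. Then every $x\in D_A$ satisfies
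\begin{equation}\label{eq:identity}
x=\int_a^bK_\theta\,x''(\theta)\,d\theta,\qquad x'=\int_a^bK_\theta'\,x''(\theta)\,d\theta.
\end{equation}
\end{theorem}
\begin{proof}
Let $v=x''$. Then $x-\mcl Jv$ is affine, so $x=ec+\mcl Jv$ with $c\in\R^{2n}$. By~\eqref{eq:trace}, the boundary condition reads $B_2c+BC\mu(v)=0$. Hence $x=eB_3\mu(v)+\mcl Jv$. This is the first identity, and its derivative is the second.
\end{proof}

The hypothesis on $B_2$ loses nothing, since the formulae of~\cite{peet18} contain $B_2^{-1}$. Invertibility is inferred there from the rank of $B$, but that inference fails for Neumann conditions. If $B_2c=0$ with $c\ne0$, then $x=ec$ is a nonzero element of $D_A$ with $x''=0$, and no kernel can satisfy~\eqref{eq:identity}. We assume that $B_2$ is invertible through Section~\ref{sec:sos}.

\section{Reformulation of the Lyapunov Function}\label{sec:reform}

Every kernel identity we need comes from the following lemma, which uses no triangular structure.

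\begin{lem}\label{lem:gram}
Let $U,X$ be kernels and let $\mcl P$ be a bounded operator between $L_2$ spaces of compatible dimensions. Then
\begin{itemize}
\item[(a)] $\ip{\mcl Uv}{\mcl Pv}$ has kernel $(\mcl P^*U_s)(\theta)^T$;
\item[(b)] $\ip{\mcl Uv}{\mcl{PX}v}$ has kernel $\ip{U_s}{\mcl PX_\theta}$.
\end{itemize}
\end{lem}
\begin{proof}
By Cauchy--Schwarz, $\int_a^b\norm{U_s}\,|v(s)|\,ds<\infty$, and likewise for $X$. So the integrals defining $\mcl Uv$ and $\mcl Xv$ converge absolutely in $L_2$ and commute with bounded linear maps. In particular,
\[
\ip{\mcl Uv}{\mcl Py}=\int_a^bv(s)^T\ip{U_s}{\mcl Py}\,ds.
\]
For (a), take $y=v$ and use $\ip{U_s}{\mcl Pv}=\ip{\mcl P^*U_s}{v}$. For (b), take $y=\mcl Xv$ and use $\ip{U_s}{\mcl{PX}v}=\int_a^b\ip{U_s}{\mcl PX_\theta}v(\theta)\,d\theta$.
\end{proof}

We now recall the kernels that enter the stability test. Given a triple, let
\begin{align*}
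Y_1(s,\eta)&=B_a(\eta,s)^TM(\eta)+\int_a^bB_a(\zeta,s)^TN(\zeta,\eta)\,d\zeta,\\
Y_2(\eta)&=M(\eta)+\int_a^bN(\eta,\zeta)\,d\zeta,\\
Y_3(\eta,\theta)&=M(\eta)B_a(\eta,\theta)+\int_a^bN(\eta,\zeta)B_a(\zeta,\theta)\,d\zeta.
\end{align*}
With $\sigma=\max(s,\theta)$, let
{\small
\begin{align*}
R(s,\theta)={}&Y_1(s,\theta)+(\theta-s)_+M(\theta)\\
&+\int_\sigma^b(\eta-s)N_1(\eta,\theta)\,d\eta+\int_s^\sigma(\eta-s)N_2(\eta,\theta)\,d\eta,\\[1mm]
Q(s,\theta)={}&\int_\sigma^b\Big[(\eta-s)\Big(M(\eta)+\int_\theta^\eta N_1(\eta,\zeta)\,d\zeta\Big)\\
&\qquad+\int_s^\eta(\zeta-s)N_2(\zeta,\eta)\,d\zeta\Big]d\eta\\
&+\int_\theta^bY_1(s,\eta)\,d\eta+\int_s^b(\eta-s)Y_2(\eta)B_b(\theta)\,d\eta\\
&+\int_a^bB_a(\eta,s)^TY_2(\eta)B_b(\theta)\,d\eta,\\[1mm]
T(s,\theta)={}&\int_\sigma^b\Big[(\eta-s)\Big((\eta-\theta)M(\eta)\\
&\qquad\qquad\qquad+\int_\theta^\eta(\zeta-\theta)N_1(\eta,\zeta)\,d\zeta\Big)\\
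&\qquad+(\eta-\theta)\int_s^\eta(\zeta-s)N_2(\zeta,\eta)\,d\zeta\Big]d\eta\\
&+\int_\theta^b(\eta-\theta)Y_1(s,\eta)\,d\eta+\int_s^b(\eta-s)Y_3(\eta,\theta)\,d\eta\\
&+\int_a^bB_a(\eta,s)^TY_3(\eta,\theta)\,d\eta.
\end{align*}}

\noindent\textbf{Notation:} The maps $\mcl L_1$, $\mcl L_2$, $\mcl L_3$ send $(M,N_1,N_2)$ to $(R_1,R_2)$, $(Q_1,Q_2)$, $(T_1,T_2)$, respectively. These are the maps of~\cite[Lemmas~4--6]{peet18}. We have only written out the abbreviations $E_i,F_i,G_i$ used there and combined the two triangles by means of $\sigma$.

\begin{lem}\label{lem:reform}
Let $\mcl P=\mcl P_{\{M,N_1,N_2\}}$, $x\in D_A$ and $v=x''$. Then
\begin{align*}
\ip{x}{\mcl Px''}&=\ip{v}{\mcl P_{\{0,R_1,R_2\}}v},\\
\ip{x}{\mcl Px'}&=\ip{v}{\mcl P_{\{0,Q_1,Q_2\}}v},\\
\ip{x}{\mcl Px}&=\ip{v}{\mcl P_{\{0,T_1,T_2\}}v}.
\end{align*}
\end{lem}
\begin{proof}
By~\eqref{eq:identity} and Lemma~\ref{lem:gram}, the three forms have kernels
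\begin{equation}\label{eq:kernels}
(\mcl P^*K_s)(\theta)^T,\qquad\ip{K_s}{\mcl PK_\theta'},\qquad\ip{K_s}{\mcl PK_\theta}.
\end{equation}
The first is $R$, as we see by putting $f=\beta_s+r_s$ in
\begin{equation}\label{eq:adjoint}
(\mcl P^*f)(\theta)^T=f(\theta)^TM(\theta)+\int_a^bf(\eta)^TN(\eta,\theta)\,d\eta.
\end{equation}
The other two are $\ip{r_s+\beta_s}{\mcl P(h+k)}$, with $(h,k)=(r_\theta',B_b(\theta))$ and $(h,k)=(r_\theta,\beta_\theta)$. This expands to
\begin{equation}\label{eq:four}
\ip{r_s}{\mcl Ph}+\ip{\mcl P^*\beta_s}{h}+\ip{r_s}{\mcl Pk}+\ip{\beta_s}{\mcl Pk}.
\end{equation}
By definition, $Y_1(s,\cdot)=(\mcl P^*\beta_s)^T$, $Y_2=\mcl PI$ and $Y_3(\cdot,\theta)=\mcl P\beta_\theta$. So the last three terms of~\eqref{eq:four} are the last three terms of $Q$ or of $T$, in order.

For the first term, call the larger variable $\eta$ on each of the two triangles. For any $f$ and $h$ this gives
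\begin{align}
\ip{f}{\mcl Ph}=\int_a^b\Big[&f(\eta)^TM(\eta)h(\eta)\notag\\
&+\int_a^\eta f(\eta)^TN_1(\eta,\zeta)h(\zeta)\,d\zeta\notag\\
&+\int_a^\eta f(\zeta)^TN_2(\zeta,\eta)h(\eta)\,d\zeta\Big]d\eta.\label{eq:fold}
\end{align}
The bracket involves $f$ and $h$ only on $[a,\eta]$. Since $f=r_s$ vanishes to the left of $s$ and $h$ to the left of $\theta$, the bracket is zero for $\eta<\sigma$. For $\eta>\sigma$ it is the bracket in $Q$ if $h=r_\theta'$, and the bracket in $T$ if $h=r_\theta$.
\end{proof}

\section{Positivity of Operators}\label{sec:pos}

Following~\cite[Thm.~7]{peet18}, let $\Phi$ be the set of triples of the form $M(s)=g(s)Z(s)^TP_{11}Z(s)$, $N_2(s,\theta)=N_1(\theta,s)^T$,
{\small
\begin{align*}
N_1(s,\theta)={}&g(s)Z(s)^TP_{12}Z(s,\theta)+g(\theta)Z(\theta,s)^TP_{31}Z(\theta)\\
&+\int_a^\theta g(\nu)Z(\nu,s)^TP_{33}Z(\nu,\theta)\,d\nu\\
&+\int_\theta^sg(\nu)Z(\nu,s)^TP_{32}Z(\nu,\theta)\,d\nu\\
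&+\int_s^bg(\nu)Z(\nu,s)^TP_{22}Z(\nu,\theta)\,d\nu.
\end{align*}}%
Here $P=[P_{ij}]_{i,j=1}^3$ is a symmetric positive semidefinite block matrix, and $g\ge0$, $Z(s)$ and $Z(s,\theta)$ are measurable. We take $\sqrt{g(s)}Z(s,\theta)$ to be square-integrable, as it is whenever $g$ is bounded and $Z$ is square-integrable.

\begin{theorem}\label{thm:pos}
If $(M,N_1,N_2)\in\Phi$, then $\mcl P_{\{M,N_1,N_2\}}$ is self-adjoint and positive semidefinite.
\end{theorem}
\begin{proof}
Write $P^{1/2}=\bmat{\Lambda_1&\Lambda_2&\Lambda_3}$, so that $P_{ij}=\Lambda_i^T\Lambda_j$. Put $\Psi(\nu)=\sqrt{g(\nu)}\Lambda_1Z(\nu)$ and
\[
U_\theta(\nu)=\begin{cases}\sqrt{g(\nu)}\,\Lambda_2Z(\nu,\theta),&\nu>\theta,\\ \sqrt{g(\nu)}\,\Lambda_3Z(\nu,\theta),&\nu<\theta.\end{cases}
\]
The definition of $\Phi$ says that $M=\Psi^T\Psi$, so $\Psi$ is bounded, and that
\[
N(s,\theta)=\Psi(s)^TU_\theta(s)+U_s(\theta)^T\Psi(\theta)+\ip{U_s}{U_\theta}.
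\]
The operator is self-adjoint because $M=M^T$ and $N(s,\theta)=N(\theta,s)^T$. By Lemma~\ref{lem:gram}, its quadratic form is the expansion of $\norm{\Psi v+\mcl Uv}^2$.
\end{proof}

\section{SOS Conditions for Stability}\label{sec:sos}

We can now prove~\cite[Thm.~8]{peet18}.

\begin{theorem}\label{thm:main}
Suppose $B_2$ is invertible. Given $\epsilon>0$ and a triple $(M,N_1,N_2)$, put $W_{ij}(s,\theta)=N_j(s,\theta)A_{i-1}(\theta)$ and
\begin{align*}
(H_1,H_2)={}&\mcl L_3(MA_0+\epsilon I,W_{11},W_{12})\\
&+\mcl L_2(MA_1,W_{21},W_{22})\\
&+\mcl L_1(MA_2,W_{31},W_{32}).
\end{align*}
Assume that $\Phi$ contains both
\begin{gather}
(M-\epsilon I,N_1,N_2),\label{eq:c1}\\
\big(0,-H_1(s,\theta)-H_2(\theta,s)^T,-H_2(s,\theta)-H_1(\theta,s)^T\big).\label{eq:c2}
\end{gather}
Then~\eqref{eq:pde} is exponentially stable in $L_2^n$: every solution satisfies~\eqref{eq:decay} with $\mcl P=\mcl P_{\{M,N_1,N_2\}}$.
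\end{theorem}
\begin{proof}
Theorem~\ref{thm:pos}, applied to~\eqref{eq:c1}, shows that $\mcl P=\mcl P^*\ge\epsilon I$. The arguments of $\mcl L_3$, $\mcl L_2$, $\mcl L_1$ are the triples of $\mcl PA_0+\epsilon I$, $\mcl PA_1$, $\mcl PA_2$. So for $x\in D_A$ and $v=x''$, Lemma~\ref{lem:reform} gives
\begin{equation}\label{eq:key}
\ip{x}{\mcl{PA}x}+\epsilon\norm{x}^2=\ip{v}{\mcl P_{\{0,H_1,H_2\}}v}.
\end{equation}
The triple~\eqref{eq:c2} has kernel $-H(s,\theta)-H(\theta,s)^T$, so its quadratic form is $-2$ times the right side of~\eqref{eq:key}. That form is nonnegative by Theorem~\ref{thm:pos}, and Theorem~\ref{thm:lyap} applies.
\end{proof}

\section{Boundary Conditions with Singular $B_2$}\label{sec:singular}

The class of systems announced in~\cite{peet18} requires only that $B$ have rank $2n$. For singular $B_2$, Jagt, Chernyshenko and Peet~\cite{jagt_per} use a state made of $x''$, subject to integral constraints, and a finite-dimensional component. Since Lemma~\ref{lem:gram} applies to any kernel, we can instead keep an unconstrained state in $L_2^n$ by replacing the affine part of $K_\theta$ with a cubic.

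Let the columns of $S\in\R^{4n\times2n}$ be a basis of $\ker B$. By Hermite interpolation there is a unique $n\times2n$ matrix $p$ of polynomials of degree at most three with $\Gamma p=S-C$. In this section we put
\[
K_\theta=r_\theta+p\,m(\theta).
\]

\begin{theorem}\label{thm:singular}
For every $B$ of rank $2n$, the operator $\mcl K$ is a bijection from $L_2^n$ onto $D_A$. Moreover, Theorem~\ref{thm:main} holds without the hypothesis on $B_2$ if $H$ is replaced by
\[
H(s,\theta)=(\mcl P^*K_s)(\theta)^TA_2(\theta)+\ip{K_s}{\epsilon K_\theta+\mcl PX_\theta},
\]
where $X_\theta=A_0K_\theta+A_1K_\theta'+A_2\,p''m(\theta)$.
\end{theorem}
\begin{proof}
We have $\mcl Kv=\mcl Jv+p\,\mu(v)$, so~\eqref{eq:trace} gives $\Gamma\mcl Kv=S\mu(v)$. Thus $\mcl Kv\in D_A$. If $\mcl Kv=0$, then $\mu(v)=0$, hence $\mcl Jv=0$ and $v=0$.

Given $x\in D_A$, write $\Gamma x=Sc$ and put $y=x-pc$. Then $\Gamma y=Cc$, so $y(a)=y'(a)=0$ and $y=\mcl Jv$ with $v=y''$. Now~\eqref{eq:trace} gives $\mu(v)=c$, and therefore $x=\mcl Kv$.

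Finally, $\mcl{AK}v=A_2v+\mcl Xv$. Lemma~\ref{lem:gram} therefore gives~\eqref{eq:key} for $x=\mcl Kv$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

The new $H$ is linear in $(\epsilon,M,N_1,N_2)$. For polynomial data, \eqref{eq:adjoint} and~\eqref{eq:fold} show that $H_1$ and $H_2$ are polynomials. For fixed polynomial $g$ and $Z$, the test is thus still an LMI.

\section{Examples and Analysis}\label{sec:examples}

We take $n=1$, $[a,b]=[0,1]$, $\mcl P=I$ and $0<\epsilon\le1$, so that~\eqref{eq:c1} lies in $\Phi$. For any scalar kernel $U$ and $c\ge0$, the triple with zero multiplier and kernel $c\ip{U_s}{U_\theta}$ also lies in $\Phi$. To see this, take $g=1$, $Z(\nu,\theta)=U(\nu,\theta)$, $P_{ij}=c$ for $i,j\ge2$, and all other blocks zero.

\noindent\textbf{Example 1:} Consider $\dot x=\lambda x+x''$ with $x(0)=x'(1)=0$. Here $B_a(s,\theta)=-s$ and $K(s,\theta)=-\min(s,\theta)$. By~\eqref{eq:kernels},
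\[
-H(s,\theta)=\min(s,\theta)-(\lambda+\epsilon)\ip{K_s}{K_\theta}.
\]
We use Legendre's classical completion of the square. For $0<\omega<\pi/2$, let $\phi(\eta)=\omega\tan(\omega(1-\eta))$ and $U_\theta=K_\theta'-\phi K_\theta$. Since $\phi'+\phi^2=-\omega^2$,
\[
U_sU_\theta=K_s'K_\theta'-\omega^2K_sK_\theta-(\phi K_sK_\theta)'.
\]
Integrating, with $K_s(0)=\phi(1)=0$, gives
\[
\ip{U_s}{U_\theta}=\min(s,\theta)-\omega^2\ip{K_s}{K_\theta}.
\]
With $\omega^2=\lambda+\epsilon$ and $\epsilon$ small, Theorem~\ref{thm:main} proves stability for all $0\le\lambda<\pi^2/4$. This certificate is not polynomial, but its threshold agrees with the value $2.467$ computed in~\cite[Example~2]{peet18}.

The same system shows why the two corrections are needed. With the opposite sign of $B_3$, the right side of the first identity in~\eqref{eq:identity} would be $s^2+2s$ for $x=s^2-2s$. With $\mcl L_1$ and $\mcl L_3$ interchanged, $\lambda=3$ and $\epsilon=1$ would give $-H=4\ip{U_s}{U_\theta}$ for $\omega=1/2$. The test would then accept a system with the growing solution $e^{(3-\pi^2/4)t}\sin(\pi s/2)$.

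\noindent\textbf{Example 2:} Consider $\dot x=-x+x''$ with $x'(0)=x'(1)=0$, for which $B_2$ is singular. In Theorem~\ref{thm:singular} we may take $p(s)=\bmat{0&1-s^2/2}$. Then $K(s,\theta)=(s-\theta)_++1-s^2/2$, and the state is $v=x''+x(0)$. For $\epsilon=1$,
\[
-H(s,\theta)=\frac13+\frac{s^2+\theta^2}{2}-\max(s,\theta)=\ip{K_s'}{K_\theta'}.
\]
Hence $\norm{x(t)}\le e^{-t}\norm{x(0)}$, with equality for constant initial data.

\section{Conclusion}

The kernels in the stability test of~\cite{peet18} are the three expressions in~\eqref{eq:kernels}, written out for a ramp plus an affine function. With this observation, the test follows from Taylor's formula, bilinearity and the expansion of a square whenever $B_2$ is invertible. A cubic in place of the affine function gives a corresponding test for every $B$ of rank $2n$. The operator algebra of~\cite{peet21} remains useful for software and for controller synthesis, but the stability theorem does not depend on it. As in~\cite{peet18}, the conditions are proved to be sufficient only.

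\end{document}
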